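\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,algorithm,algorithmic,braket}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kin}{\ket{\mathrm{in}}}
\newcommand{\kout}{\ket{\mathrm{out}}}
\newcommand{\Walk}{\textnormal{\texttt{WalkMean}}}
\newcommand{\Heavy}{\textnormal{\texttt{HeavyMean}}}

\title{An Elementary Proof of Quantum Speedups for\\
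Heavy-Tailed Mean Estimation and Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit quantum algorithms for heavy-tailed noise. Luo, Liu, Allcock, Zhang and Lui showed that the mean of a $d$-dimensional random vector with $p$-th central moment at most $\sigma^p$, $p\in(1,2]$, can be estimated to Euclidean error $\epsilon$ with $\tilde\OM\big(\sqrt d\,(\sigma/\epsilon)^{\frac{p}{2(p-1)}}\big)$ quantum queries. Their proof calls a bounded-variance estimator, which contains the whole quantum difficulty. We give a short proof that calls no earlier estimator. A Grover-type step coupled to a counter turns a mean into a phase, by one telescoping identity, and one Fourier measurement then reads all $d$ coordinates. The only logarithm left in the bound is $\log(2/\delta)$, for failure probability $\delta$. We also obtain all of their quantum lower bounds from one family of instances and one inner-product estimate. Their unbiased estimator and their rates for nonconvex and convex optimization follow by short arguments, which we include.
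\end{abstract}

\section{Introduction}
The setting of this paper is the minimization of an expected loss,
\begin{equation}\label{eq:obj}
\min_{x\in\fX\subseteq\R^d} f(x)=\E_\xi[F(x;\xi)],
\end{equation}
from stochastic gradients for which no variance bound is available. Only a lower moment is controlled.

\begin{assumption}\label{ass:heavy}
There are $\sigma>0$ and $p\in(1,2]$ such that, at every $x\in\fX$, the vector $\nabla f(x):=\E_\xi[\nabla F(x;\xi)]$ is a (sub)gradient of $f$ and $\E_\xi\|\nabla F(x;\xi)-\nabla f(x)\|^p\le\sigma^p$.
\end{assumption}

Classically, the optimal number of stochastic gradients has order $\epsilon^{-\frac{3p-2}{p-1}}$ for smooth nonconvex problems and $\epsilon^{-\frac p{p-1}}$ for convex ones \cite{NY83,Zhang20}. Normalized and projected stochastic gradient descent attain these rates \cite{HFH25,Liu25}.

Quantum algorithms gain by estimating each gradient faster. Sidford and Zhang \cite{SZ23} did this for $p=2$, and Blanchet, Szegedy and Wang \cite{BSW24} gave a heavy-tailed estimator for $d=1$. Luo, Liu, Allcock, Zhang and Lui \cite{Luo26} treated all $p$ and $d$. Their main theorem \cite[Theorem 3.4]{Luo26}, from which all their speedups derive, estimates a heavy-tailed mean with $\tilde\OM(\sqrt d\,(\sigma/\epsilon)^{\alpha})$ queries. Here and throughout,
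\[
\alpha:=\frac{p}{2(p-1)}\ge1 .
\]
They also proved lower bounds, which leave a gap in $d$ when $p<2$. Senge \cite[Section 10.31.3]{Senge26} has since announced an optimal estimator. We know that result only from its summary, and we do not address the gap here.

The reduction in \cite{Luo26} centers and truncates the random vector, and then calls the bounded-variance estimator of Cornelissen, Hamoudi and Jerbi \cite{CHJ22}. Most of the complete proof lies behind that call. It estimates quantiles, splits the vector into shells, amplifies each shell by singular value transformation, and converts amplitudes into phases. One can call Tang's estimator \cite{Tang25} instead. It rests on a spectral analysis of the Grover operator of Kothari and O'Donnell \cite{KO23} and on a multistage univariate estimator run in superposition; its simpler variant loses a factor $d^{1/4}$.

We show that none of this machinery is needed. Our contributions are the following; Table~\ref{tab:compare} lists what each proof uses.
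\begin{itemize}
\item We prove the main theorem of \cite{Luo26} from the definition of the oracle, in the slightly sharper form $\OM(\sqrt d\,(\sigma/\epsilon)^\alpha\log(2/\delta))$ (Theorem~\ref{thm:main}). The whole proof is Appendices~\ref{app:phase}--\ref{app:main}.
\item We prove all three regimes of the lower bounds of \cite{Luo26} with one family of instances (Theorem~\ref{thm:lower}). No earlier lower bound or composition theorem is invoked.
\item We deduce the unbiased estimator and both optimization rates of \cite{Luo26} (Theorems~\ref{thm:unbiased}, \ref{thm:nonconvex} and~\ref{thm:convex}). These deductions follow \cite{Luo26}, except that its intermediate estimator \texttt{QHTME}$^+$ is no longer required.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Ingredients of the proofs, including those inside cited subroutines.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
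\begin{tabular}{@{}llp{9.6cm}@{}}
\toprule
&\textbf{References}&\textbf{Ingredients}\\
\midrule
\textsc{Upper bound}&\cite{Luo26} with \cite{CHJ22}&Geometric median of means, von Bahr--Esseen inequality, truncation, quantile estimation, shell decomposition, linear amplitude amplification, amplitude-to-phase conversion, Fourier measurement, median\\
&\cite{Luo26} with \cite{Tang25}&The same classical reduction, spectrum of the Grover operator, multistage phase estimation in superposition, Fourier measurement, median\\
&\textbf{Theorem~\ref{thm:main}}&Truncation, sample mean, one telescoping identity, Fourier measurement, median\\
\midrule
\textsc{Lower bound}&\cite{Luo26}&Adversary bounds for search and parity, adversary composition, exact amplitude amplification, Grover enumeration, lower bounds of \cite{CHJ22}\\
&\textbf{Theorem~\ref{thm:lower}}&One inner-product estimate on the hypercube\\
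\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
The Euclidean norm is $\|\cdot\|$, and $\|Z\|_{L^p}:=(\E\|Z\|^p)^{1/p}$ for a random vector $Z$. Logarithms have base $2$. As in \cite{Luo26}, implied constants may depend on $p$, the symbol $\tilde\OM$ hides polylogarithmic factors, and registers are long enough to hold the real numbers that occur. We have not optimized constants.

\begin{definition}[Quantum sampling oracle]\label{def:oracle}
A quantum sampling oracle for a finite-valued random vector $X\in\R^d$ is any unitary $O_X$ with
\[
O_X\ket0=\ket\psi:=\sum_x\sqrt{\Pr[X=x]}\,\ket x\ket{\psi_x},
\]
where the $\ket{\psi_x}$ are arbitrary unit vectors. For problem \eqref{eq:obj}, we are given such an oracle for $\nabla F(x;\xi)$ at each classically chosen point $x$.
\end{definition}

A query is one use of $O_X$ or $O_X^\dagger$; operations that do not depend on the oracle are free. Measuring $\ket\psi$ gives a classical sample for one query. Put $P:=\ket\psi\!\bra\psi$. We identify a real function $Y$ of the sample with the Hermitian operator that multiplies $\ket x$ by $Y(x)$, so that
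\[
\bra\psi Y\ket\psi=\E Y,\qquad \|Y\ket\psi\|^2=\E Y^2 .
\]
We use one standard fact about measurements. For unit vectors $\ket\phi$ and $\ket{\phi'}$, the probabilities of any event differ by at most
\begin{equation}\label{eq:tv}
\sqrt{1-|\langle\phi|\phi'\rangle|^2}\le\big\|\ket\phi-\ket{\phi'}\big\| .
\end{equation}

\section{Quantum Mean Estimation for Heavy-Tailed Random Variables}\label{sec:mean}
In both problems below, the input is an oracle for $X\in\R^d$ with unknown mean $\mu$ and $\|X-\mu\|_{L^p}\le\sigma$. The numbers $p\in(1,2]$ and $0<\epsilon<\sigma$ are known.

\begin{problem}\label{prob:one}
Output $\tilde\mu$ with $\|\tilde\mu-\mu\|\le\epsilon$.
\end{problem}
\begin{problem}\label{prob:two}
Output $\tilde\mu$ with $\E\tilde\mu=\mu$ and $\|\tilde\mu-\mu\|_{L^p}\le\epsilon$.
\end{problem}

\subsection{Quantum Heavy-Tailed Mean Estimator}
We start by turning the mean $m$ of a real function $Y$ of the sample into a phase. The operator of Kothari and O'Donnell \cite{KO23} is, up to the sign of $Y$, the unitary
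\[
W_Y:=(2P-I)\,(I+\ii Y)(I-\ii Y)^{-1}.
\]
On the vector $(I-\ii Y)\ket\psi$, it multiplies the component along $\ket\psi$ by exactly $e^{2\ii\arctan m}$ and fixes the rest. The two components are then out of phase, so this observation cannot be iterated as it stands. The remedy is to move the component along $\ket\psi$ to a new site after every step.

Fix integers $n,N\ge1$ and add a counter $j\in\{-N,\dots,n+N-1\}$ with cyclic shift $S\ket j=\ket{j+1}$. One step $U_Y$ of the walk is:
\begin{enumerate}
\item[(i)] if $0\le j<n$, apply $W_Y$;
\item[(ii)] apply $S\otimes P+I\otimes(I-P)$.
\end{enumerate}
A step costs two queries. Indeed, $(I+\ii Y)(I-\ii Y)^{-1}$ is a known diagonal unitary, and the rest of the step is a known unitary conjugated by $O_X$. The walk carries a long packet across the $n$ active sites, from
\[
\kin:=\frac1{\sqrt N}\sum_{j=-N}^{-1}\ket j\ket\psi
\qquad\text{to}\qquad
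\kout:=\frac1{\sqrt N}\sum_{j=n}^{n+N-1}\ket j\ket\psi .
\]

\begin{lemma}[From a mean to a phase]\label{lem:phase}
For every real function $Y$ of the sample, with $m=\E Y$,
\[
\big\|U_Y^N\kin-e^{2\ii nm}\kout\big\|\le2\sqrt{\frac{n(1+\E Y^2)}N}+\sqrt n\,|m| .
\]
\end{lemma}

The lemma needs no bound on $Y$, and $\kout$ does not depend on $Y$. We can therefore apply it in superposition to linear functionals of a random vector $Z$, and simply average the error. Subtracting an empirical mean beforehand makes the last term small. This is Algorithm~\ref{alg:walk}.

\begin{algorithm}[ht]
\caption{Walk Estimator ($\Walk(Z,n)$)}\label{alg:walk}
\begin{algorithmic}[1]
\STATE Set $N\gets160^2n$. Let $\bar z$ be the average of $N$ classical samples of $Z$.
\STATE Prepare $\sum_uA(u)\ket u\kin$, where $u\in\{-n,\dots,n-1\}^d$,
\[
A(u):=\prod_{r=1}^da(u_r),\qquad a(k):=\frac1{\sqrt n}\cos\frac{\pi k}{2n}.
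\]
\STATE Controlled on $u$, apply $U_{Y_u}^N$ with $Y_u:=\langle u,Z-\bar z\rangle/n$.
\STATE Measure each register $u_r$ in the Fourier basis $\ket{f_\phi}:=(2n)^{-1/2}\sum_{k=-n}^{n-1}e^{\ii\phi k}\ket k$, $\phi\in\frac\pi n\{0,\dots,2n-1\}$. Call the outcome $\phi_r$.
\STATE \textbf{Output:} $\hat z\gets\bar z+\frac12(\sin\phi_1,\dots,\sin\phi_d)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Bounded second moment]\label{lem:walk}
Let $Z\in\R^d$ be a known function of the sample with $\E\|Z\|^2\le1$. Then $\Walk(Z,n)$ makes $\OM(n)$ queries, and $\|\hat z-\E Z\|\le64\sqrt d/n$ with probability at least $15/16$.
\end{lemma}

Heavy tails are handled by truncation, as in \cite{Luo26}. One sample is an adequate center, because we amplify the success probability only once, at the end. Algorithm~\ref{alg:heavy} gives the details. The two lemmas and the theorem are proved in Appendices~\ref{app:phase}--\ref{app:main}.

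\begin{algorithm}[ht]
\caption{Heavy-Tailed Estimator ($\Heavy(X,\epsilon,\ell)$, $\ell$ odd)}\label{alg:heavy}
\begin{algorithmic}[1]
\STATE Set $\gamma\gets\epsilon/9$, \ $\kappa\gets(17\sigma/\gamma)^\alpha$, \ $s\gets\gamma\kappa$, \ $B\gets\gamma\kappa^2$, \ $n\gets\lceil64\sqrt d\,\kappa\rceil$.
\FOR{$i=1,\dots,\ell$}
\STATE Draw a fresh sample $\zeta$ of $X$, and let $Z:=(X-\zeta)\,\mathbf 1\{\|X-\zeta\|\le B\}$.
\STATE $\hat\mu_i\gets\zeta+s\cdot\Walk(Z/s,n)$.
\ENDFOR
\STATE \textbf{Output:} a point $\tilde\mu\in\{\hat\mu_1,\dots,\hat\mu_\ell\}$ whose median distance to $\hat\mu_1,\dots,\hat\mu_\ell$ is smallest.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem; cf.\ {\cite[Theorem 3.4]{Luo26}}]\label{thm:main}
Let $\delta\in(0,1)$, and let $\ell$ be the least odd integer with $\ell\ge2\log(1/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:heavy} solves Problem~\ref{prob:one}. Its number of queries is always
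\[
\OM\Big(\sqrt d\,(\sigma/\epsilon)^{\frac p{2(p-1)}}\log(2/\delta)\Big).
\]
\end{theorem}

\begin{remark}[Origin of the ingredients]
The operator $W_Y$ and the vector $(I-\ii Y)\ket\psi$ come from \cite{KO23}. In the language of Belovs, Jeffery and Yolcu \cite{BJY24}, our observation is that $W_Y$ is an exact \emph{transducer} for the phase $e^{2\ii\arctan m}$, with a catalyst controlled by $\E Y^2$. The walk is a direct form of their composition and catalyst-reuse arguments, and resembles the scattering algorithm of \cite{FGG08}. Cayley steps on a clock register were used for Hamiltonian simulation in \cite{CGWZ26}. A different transducer for mean estimation, based on amplitude amplification, appears in \cite{CAG26}. The Fourier readout is Jordan's \cite{Jordan05} and was applied to means in \cite{CHJ22}. The cosine window is standard \cite{BDM99} and is combined with Jordan's method in \cite{KWMY25}. Centering at one sample appears in \cite{Mon15}, and the final selection rule in \cite{NY83,HS16}.
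\end{remark}

\begin{remark}
The estimators of \cite{CHJ22,Tang25} also control the $\ell_\infty$ error and work without a known variance bound. Lemma~\ref{lem:walk} does neither, and Problem~\ref{prob:one} needs neither. On the other hand, it has no factor $\log d$. For $p=2$, $d\le(\sigma/\epsilon)^2$ and $\delta=1/3$, Theorem~\ref{thm:main} matches Theorem~\ref{thm:lower} up to a constant.
\end{remark}

\subsection{Quantum Unbiased Heavy-Tailed Mean Estimator}
Removing the bias requires an estimator with small $L^p$ error. In \cite{Luo26} this takes a further algorithm with an acceptance test. Algorithm~\ref{alg:heavy} already has the property.

\begin{lemma}\label{lem:moment}
There is $\ell_0=\OM(\log(2d\sigma/\epsilon))$ such that, for all odd $\ell\ge\ell_0$, the output of $\Heavy(X,\epsilon,\ell)$ satisfies $\|\tilde\mu-\mu\|_{L^p}\le\epsilon$.
\end{lemma}

We now use multilevel Monte Carlo as in \cite{SZ23}, with the level spacing of \cite{Luo26}. For $j\ge0$, let $\mu_j$ be the estimate of Lemma~\ref{lem:moment} at accuracy $\epsilon_j:=c\,\epsilon\,2^{-3j/(4\alpha)}$, where $c:=(1-2^{-1/(4\alpha)})/4$. Draw an independent $J\ge1$ with $\Pr[J=j]=2^{-j}$, compute only the levels needed, and return
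\begin{equation}\label{eq:mlmc}
\tilde\mu:=\mu_0+2^J(\mu_J-\mu_{J-1}).
\end{equation}

\begin{theorem}[cf.\ {\cite[Theorem 3.7]{Luo26}}]\label{thm:unbiased}
The estimate \eqref{eq:mlmc} solves Problem~\ref{prob:two}. Its expected number of queries is $\OM\big(\sqrt d\,(\sigma/\epsilon)^{\frac p{2(p-1)}}\log(2d\sigma/\epsilon)\big)$.
\end{theorem}

Appendix~\ref{app:unbiased} proves both statements.

\subsection{Quantum Lower Bounds on Heavy-Tailed Mean Estimation Problems}

\begin{theorem}[cf.\ {\cite[Theorems 3.9 and 3.10]{Luo26}}]\label{thm:lower}
Define
\[
\Lambda:=\begin{cases}
(\sigma/\epsilon)^{\frac p{2(p-1)}},&p\in(1,4/3],\\[2pt]
d^{\frac{3p-4}{4(p-1)}}(\sigma/\epsilon)^{\frac p{2(p-1)}},&p\in(4/3,2],\ d\le(\sigma/\epsilon)^2,\\[2pt]
(\sigma/\epsilon)^2,&p\in(4/3,2],\ d\ge(\sigma/\epsilon)^2.
\end{cases}
\]
Solving Problem~\ref{prob:one} with probability at least $2/3$ takes $\Omega(\Lambda)$ queries in the worst case. Solving Problem~\ref{prob:two} takes $\Omega(\Lambda)$ expected queries on some input. Both bounds hold even if controlled queries are allowed.
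\end{theorem}

\begin{remark}
The hard distributions in Appendix~\ref{app:lower} are rare spikes on the coordinate axes, as in \cite{Luo26}. The simplification lies in the oracle. A spike is created by a small rotation, so no search problem has to be encoded, and the progress argument of Ambainis \cite{Amb02} applies directly. Small-angle oracles were used for other mean-estimation lower bounds in \cite[Section 4.3]{CHJ22}, and for scalar heavy-tailed rewards in \cite{WTW26}.
\end{remark}

\section{Quantum Stochastic Nonconvex Optimization with Heavy-Tailed Noise}\label{sec:nonconvex}
Here $\fX=\R^d$, and we look for a point with small gradient.

\begin{assumption}\label{ass:smooth}
The gradient of $f$ is $L$-Lipschitz, and $\Delta_f:=f(x_0)-\inf f$ is finite.
\end{assumption}

Since $\|\nabla f(x_0)\|^2\le2L\Delta_f$, there is nothing to do unless $\epsilon^2\le2L\Delta_f$, which we assume. The method \texttt{QNSGD} of \cite{Luo26} iterates $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with $0/0:=0$. It returns a uniformly random $\hat x$ among $x_0,\dots,x_{T-1}$. We compute $g_t$ by Algorithm~\ref{alg:heavy} at accuracy $\epsilon/32$. We take the least $\ell$ that suffices both for Theorem~\ref{thm:main}, with failure probability $\delta/T$, and for Lemma~\ref{lem:moment}.

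\begin{theorem}[cf.\ {\cite[Theorem 4.4]{Luo26}}]\label{thm:nonconvex}
Under Assumptions~\ref{ass:heavy} and~\ref{ass:smooth}, let $0<\epsilon<\sigma$, $\eta=\epsilon/(3L)$ and $T=\lceil36L\Delta_f\epsilon^{-2}\rceil$. Then $\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le\epsilon$ with probability at least $1-\delta$, and $\E\|\nabla f(\hat x)\|\le\epsilon$. The number of queries is
\[
\tilde\OM\Big(L\Delta_f\sqrt d\,\sigma^{\frac p{2(p-1)}}\epsilon^{-\frac{5p-4}{2(p-1)}}\Big).
\]
\end{theorem}

\section{Quantum Stochastic Convex Optimization with Heavy-Tailed Noise}\label{sec:convex}
We now drop smoothness and assume convexity.

\begin{assumption}\label{ass:convex}
The set $\fX$ is closed and convex with diameter $D$. On it, $f$ is convex, $\|\nabla f\|\le G$, and $x^*$ is a minimizer.
\end{assumption}

Every feasible point is $GD$-optimal, so we assume $\epsilon\le GD$. The method \texttt{QPSGD} of \cite{Luo26} starts in $\fX$, lets $x_{t+1}$ be the projection of $x_t-\eta g_t$ onto $\fX$, and returns $\hat x=\frac1T\sum_{t<T}x_t$. We compute $g_t$ by \eqref{eq:mlmc} at accuracy $\tilde\epsilon$, or take one sample if $\tilde\epsilon\ge\sigma$.

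\begin{theorem}[cf.\ {\cite[Theorem 5.3]{Luo26}}]\label{thm:convex}
Under Assumptions~\ref{ass:heavy} and~\ref{ass:convex}, let $\eta=\epsilon/(3G^2)$, $T=\lceil3G^2D^2\epsilon^{-2}\rceil$ and $\tilde\epsilon^{\,p}=\epsilon/(6\eta^{p-1}D^{2-p})$. Then $\E f(\hat x)-f(x^*)\le\epsilon$. The expected number of queries is
\[
\tilde\OM\Big(\sqrt d\,G\sigma^{\frac p{2(p-1)}}(D/\epsilon)^{\frac{3p-2}{2(p-1)}}+G^2D^2\epsilon^{-2}\Big).
\]
\end{theorem}

\section{Conclusion}
We have rederived the upper and lower bounds of \cite{Luo26} without using any earlier quantum algorithm or lower bound as a black box. The central step is Lemma~\ref{lem:phase}. Its error depends only on the first two moments of $Y$, which is why no shell decomposition or inner estimation routine is needed. Like the results of \cite{Luo26}, ours concern query complexity only.

\begin{thebibliography}{99}\small
\bibitem{Amb02} A. Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64:750--767, 2002.
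\bibitem{BJY24} A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. \emph{Quantum} 8:1444, 2024.
\bibitem{BSW24} J. Blanchet, M. Szegedy, and G. Wang. Quadratic speed-up in infinite variance quantum Monte Carlo. arXiv preprint, 2024.
\bibitem{BDM99} V. Bu\v zek, R. Derka, and S. Massar. Optimal quantum clocks. \emph{Phys. Rev. Lett.} 82:2207, 1999.
\bibitem{CGWZ26} B. Chen, M. Gao, X. Wang, and S. Zhou. Time-dependent Hamiltonian simulation with optimal query complexity. arXiv:2608.06094.
\bibitem{CAG26} A. Cornelissen, S. Apers, and S. Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217.
\bibitem{CHJ22} A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. \emph{STOC}, 2022. arXiv:2111.09787.
\bibitem{CM20} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
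\bibitem{FGG08} E. Farhi, J. Goldstone, and S. Gutmann. A quantum algorithm for the Hamiltonian NAND tree. \emph{Theory of Computing} 4:169--190, 2008.
\bibitem{HS16} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR} 17, 2016.
\bibitem{HFH25} F. H\"ubler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. \emph{AISTATS}, 2025.
\bibitem{Jordan05} S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.} 95:050501, 2005.
\bibitem{KWMY25} Y. Koizumi, K. Wada, W. Mizukami, and N. Yoshioka. Comprehensive study on Heisenberg-limited quantum algorithms for multiple observables estimation. arXiv:2505.00698.
\bibitem{KO23} R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023. arXiv:2208.07544.
\bibitem{Liu25} Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv preprint, 2025.
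\bibitem{Luo26} B. Luo, C. Liu, J. Allcock, S. Zhang, and J. C. S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492.
\bibitem{Mon15} A. Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A} 471:20150301, 2015.
\bibitem{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Senge26} S. Senge. LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026. arXiv:2612.01141.
\bibitem{SZ23} A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. \emph{NeurIPS}, 2023.
\bibitem{Tang25} L. Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940.
\bibitem{WTW26} Y. Wu, V. Y. F. Tan, and X. Wang. Quantum heavy-tailed bandits: improved dimension dependence and lower bounds. arXiv:2612.43546.
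\bibitem{Zhang20} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Proof in Section~\ref{sec:mean}}

\subsection{Proof of Lemma~\ref{lem:phase}}\label{app:phase}
\begin{proof}
Put
\[
\lambda:=\frac{1+\ii m}{1-\ii m}=e^{2\ii\arctan m},\qquad
\ket v:=\frac{(I-\ii Y)\ket\psi}{1-\ii m},\qquad
\ket c:=\sum_{j=0}^{n-1}\lambda^j\ket j\ket v .
\]
These unnormalized vectors occur only in the analysis. They satisfy $P\ket v=\ket\psi$ and $\|\ket c\|^2\le n(1+\E Y^2)$. From $(2P-I)(I+\ii Y)\ket\psi=(I-\ii Y)\ket\psi+2\ii m\ket\psi$ we get
\[
W_Y\ket v=(\ket v-\ket\psi)+\lambda\ket\psi .
\]
The first summand is orthogonal to $\ket\psi$, so step (ii) leaves it in place. The second moves one site to the right. The sum over $j$ telescopes:
\begin{equation}\label{eq:telescope}
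U_Y\ket c=\ket c-\ket0\ket\psi+\lambda^n\ket n\ket\psi .
\end{equation}
Outside the active sites, $U_Y\ket j\ket\psi=\ket{j+1}\ket\psi$. So by \eqref{eq:telescope}, the vectors
\[
\ket{\chi_t}:=\sum_{j=t-N}^{-1}\ket j\ket\psi+\ket c+\lambda^n\sum_{j=n}^{n+t-1}\ket j\ket\psi
\]
satisfy $U_Y\ket{\chi_t}=\ket{\chi_{t+1}}$ for $0\le t<N$. Hence
$U_Y^N(\sqrt N\kin+\ket c)=\lambda^n\sqrt N\kout+\ket c$, and
\[
\big\|U_Y^N\kin-\lambda^n\kout\big\|\le2\|\ket c\|/\sqrt N .
\]
Finally, $|m-\arctan m|\le m^2/4$, since $t^2/(1+t^2)\le|t|/2$. Bounding a minimum by the geometric mean gives $|\lambda^n-e^{2\ii nm}|\le\min\{2,nm^2/2\}\le\sqrt n\,|m|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{app:walk}
\begin{proof}
Only the known diagonal part of $U_{Y_u}$ depends on $u$, so the algorithm makes $3N+1$ queries. Put $\nu:=\E Z-\bar z$. Over the choice of $\bar z$ we have $\E\|\nu\|^2\le1/N$. For fixed $\bar z$, we have $\E_Z\|Z-\bar z\|^2\le1+\|\nu\|^2$, and $Y_u$ has mean $m_u=\langle u,\nu\rangle/n$.

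\emph{The state is nearly ideal.} Let $\rho$ be the distance from the state after line 3 to the ideal state
\begin{equation}\label{eq:ideal}
\sum_uA(u)\,e^{2\ii\langle u,\nu\rangle}\ket u\kout .
\end{equation}
The weights $a(k)^2=(1+\cos(\pi k/n))/(2n)$, $-n\le k<n$, sum to one. They have mean zero, because $a$ is even and $a(-n)=0$. Thus, if $u$ is drawn with probability $A(u)^2$, its coordinates are independent and centered, and $\E_u\langle u,w\rangle^2\le n^2\|w\|^2$ for every $w\in\R^d$. Consequently
\[
\E_{\bar z,u}\big[1+\E_ZY_u^2\big]\le3,\qquad\E_{\bar z,u}\big[m_u^2\big]\le1/N .
\]
Now $\rho^2=\E_u\|U_{Y_u}^N\kin-e^{2\ii nm_u}\kout\|^2$. Lemma~\ref{lem:phase} and Minkowski's inequality give
\[
\E\rho\le(\E\rho^2)^{1/2}\le(2\sqrt3+1)\sqrt{n/N}\le1/32 .
\]
By \eqref{eq:tv}, it suffices to show that the failure probability is at most $1/32$ when line 4 measures \eqref{eq:ideal}.

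\emph{Measuring the ideal state.} This is a product state. Its $r$-th register is $\ket{w_r}=\sum_ka(k)e^{\ii\theta_rk}\ket k$, where $\theta_r:=2\nu_r$. The cyclic shift $\Gamma\ket k=\ket{k-1}$ has $\Gamma\ket{f_\phi}=e^{\ii\phi}\ket{f_\phi}$. For fixed $\bar z$, therefore,
\[
\E|e^{\ii\phi_r}-e^{\ii\theta_r}|^2
=\big\|(\Gamma-e^{\ii\theta_r})\ket{w_r}\big\|^2
=\sum_{k=-n}^{n-1}\big(a(k+1)-a(k)\big)^2
\le2n\cdot\frac1n\Big(\frac\pi{2n}\Big)^2\le\frac5{n^2}.
\]
The second equality holds at the wrap-around term too, because $a(n)=a(-n)=0$. The error in coordinate $r$ is
\[
\hat z_r-\E Z_r=\tfrac12(\sin\phi_r-\sin\theta_r)+\tfrac12(\sin\theta_r-\theta_r).
\]
We have $|\sin\phi-\sin\theta|\le|e^{\ii\phi}-e^{\ii\theta}|$ and $|\sin\theta-\theta|\le\theta^2/2$. Hence
\[
\E\|\hat z-\E Z\|\le\frac{\sqrt{5d}}{2n}+\E\|\nu\|^2\le\frac{2\sqrt d}n .
\]
By Markov's inequality, the error exceeds $64\sqrt d/n$ with probability at most $1/32$.
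\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Consider one pass through the loop. By Markov's inequality, $\|\zeta-\mu\|\le16\sigma$ with probability at least $15/16$. Fix such a $\zeta$. Then $\E\|X-\zeta\|^p\le(17\sigma)^p=\gamma B^{p-1}$, so
\[
\|\zeta+\E Z-\mu\|\le B^{1-p}\,\E\|X-\zeta\|^p\le\gamma,
\qquad
\E\|Z\|^2\le B^{2-p}\,\E\|X-\zeta\|^p\le\gamma B=s^2 .
\]
By Lemma~\ref{lem:walk}, line 4 estimates $\E Z$ within $64s\sqrt d/n\le\gamma$ with probability at least $15/16$. Thus the tail $\beta(t):=\Pr[\|\hat\mu_i-\mu\|>t]$ satisfies $\beta(2\gamma)\le1/8$.

Suppose that a majority of the $\hat\mu_i$ lie within $t$ of $\mu$. Each of them has median distance at most $2t$, so a majority of the points lie within $2t$ of $\tilde\mu$. The two majorities intersect, and so $\|\tilde\mu-\mu\|\le3t$. The passes are independent, so a union bound over majority subsets gives, for every $t>0$,
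\begin{equation}\label{eq:tail}
\Pr[\|\tilde\mu-\mu\|>3t]\le2^\ell\beta(t)^{\ell/2}=(4\beta(t))^{\ell/2}.
\end{equation}
At $t=2\gamma$ we have $3t\le\epsilon$, and the right side is at most $2^{-\ell/2}\le\delta$. The number of queries is $\OM(n\ell)=\OM(\sqrt d\,(\sigma/\epsilon)^\alpha\ell)$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:moment} and Theorem~\ref{thm:unbiased}}\label{app:unbiased}
\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Since $\|Z\|\le B$, each pass has $\|\hat\mu_i-\zeta\|\le B+s\sqrt d$. Hence $\|\hat\mu_i-\mu\|_{L^p}\le H:=\sigma+B+s\sqrt d$. Let $\ell\ge\ell_0:=6+2p\log(H/\gamma)$. For $t\ge2\gamma$ we have $4\beta(t)\le1/2$, so the right side of \eqref{eq:tail} is at most $2^{3-\ell/2}\beta(t)$. Integrating against $pt^{p-1}\,dt$ gives
\[
3^{-p}\,\E\|\tilde\mu-\mu\|^p\le(2\gamma)^p+2^{3-\ell/2}H^p\le(2\gamma)^p+\gamma^p\le(3\gamma)^p .
\]
So the $L^p$ error is at most $9\gamma=\epsilon$.
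\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Write $\tilde\mu=\mu_0+\sum_{j\ge1}\mathbf 1\{J=j\}\,2^j(\mu_j-\mu_{j-1})$. Since $1-1/p=1/(2\alpha)$, the $j$-th summand has $L^p$ norm at most
\[
2^{j/(2\alpha)}\cdot2\epsilon_{j-1}\le4c\,\epsilon\,2^{-j/(4\alpha)} .
\]
The series therefore converges in $L^p$, and $\|\tilde\mu-\mu\|_{L^p}\le4c\,\epsilon\sum_{j\ge0}2^{-j/(4\alpha)}=\epsilon$. Its expectation telescopes to $\lim_j\E\mu_j=\mu$. Level $j$ is needed with probability $\OM(2^{-j})$, and costs $\OM(2^{3j/4}(j+1))$ times the claimed bound. These products are summable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:lower}
Let $\tau>0$, and let $k$ be an integer with $1\le k\le\min\{d,\sigma^2/(128\tau^2)\}$. Suppose that an algorithm with at most $T$ queries estimates $\mu$ within $\tau$ with probability at least $2/3$ whenever $\|X-\mu\|_{L^p}\le\sigma$. Then $T=\Omega\big(k^{1-\alpha/2}(\sigma/\tau)^\alpha\big)$.
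\end{lemma}

\begin{proof}
\emph{The instances.} Put $q:=(128k\tau^2/\sigma^2)^\alpha\le1$, $R:=\sigma q^{-1/p}/2$ and $\theta:=\arcsin\sqrt q$. For $b\in\{0,1\}^k$, let $X_b$ equal $Re_i$ with probability $qb_i/k$ for each $i\le k$, and $0$ otherwise. Then
\[
\|X_b-\E X_b\|_{L^p}\le2\|X_b\|_{L^p}\le2Rq^{1/p}=\sigma,
\qquad
\E X_b=h\sum_{i\le k}b_ie_i,\quad h:=\frac{qR}k=\tau\sqrt{\frac{32}k}.
\]
Our oracle for $X_b$ is a product of three unitaries. The first prepares a uniform superposition of $i\le k$. The second, $Q_b$, rotates a flag qubit by the angle $b_i\theta$. The third writes $Re_i$ into the value register if the flag is $1$. Only $Q_b$ depends on $b$.

\emph{The algorithm guesses most bits.} Guess $b_i=1$ when $\tilde\mu_i\ge h/2$, and $b_i=0$ otherwise. Each wrong guess contributes at least $h^2/4=8\tau^2/k$ to the squared error. A successful run thus has at most $k/8$ wrong guesses, and the expected fraction of wrong guesses is at most $\frac13+\frac23\cdot\frac18=\frac5{12}$.

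\emph{Each query makes little progress.} Defer all measurements, and let $\Psi_b$ be the current state on input $b$. Let $b^i$ be $b$ with bit $i$ flipped. With $b$ uniform, put
\[
\Phi:=\E_b\sum_{i=1}^k\|\Psi_b-\Psi_{b^i}\|^2 .
\]
Initially $\Phi=0$, and unitaries independent of $b$ preserve it. Let $\Pi_i$ project the index register onto $\ket i$. The operator $M:=Q_b^\dagger Q_{b^i}-I$ satisfies $M=\Pi_iM\Pi_i$ and has norm at most $\theta$. The same holds for inverse and controlled queries. A query changes $\langle\Psi_b,\Psi_{b^i}\rangle$ by $\langle\Psi_b,M\Psi_{b^i}\rangle$, so it increases $\Phi$ by at most
\[
2\theta\,\E_b\sum_i\|\Pi_i\Psi_b\|\,\|\Pi_i\Psi_{b^i}\|
\le\theta\,\E_b\sum_i\big(\|\Pi_i\Psi_b\|^2+\|\Pi_i\Psi_{b^i}\|^2\big)=2\theta .
\]
The equality uses that $b^i$ is uniform for each $i$. At the end, therefore, $\Phi\le2T\theta$.

By \eqref{eq:tv}, the probabilities of guessing bit $i$ wrongly on inputs $b$ and $b^i$ sum to at least $1-\|\Psi_b-\Psi_{b^i}\|$. Averaging over $b$ and $i$ and applying Cauchy--Schwarz gives $\frac56\ge1-\sqrt{\Phi/k}$, that is, $\Phi\ge k/36$. Since $\theta\le\frac\pi2\sqrt q$, we conclude that $T\ge k/(36\pi\sqrt q)$, which is the claim.
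\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If an algorithm solves Problem~\ref{prob:two} with at most $T$ expected queries on every input, stop it before it exceeds $6T$ queries. Markov's inequality, applied to the query count and to the error, shows that it is still within $\tau:=6\epsilon$ of $\mu$ with probability at least $2/3$. So for both problems it suffices to bound the worst-case cost of accuracy $\tau$.

If $\sigma/\epsilon<68$, then $\Lambda=\OM(1)$, and one query is needed to tell two distant point masses apart. Otherwise $K:=\lfloor\sigma^2/(128\tau^2)\rfloor\ge1$, and $K=\Theta((\sigma/\epsilon)^2)$. Apply Lemma~\ref{lem:lower} with $k=1$ if $p\le4/3$, and with $k=\min\{d,K\}$ if $p>4/3$. Since $1-\frac\alpha2=\frac{3p-4}{4(p-1)}$, this gives $\Omega(\Lambda)$ in all three cases.
\end{proof}

\section{Proof in Section~\ref{sec:nonconvex}}
\subsection{Proof of Theorem~\ref{thm:nonconvex}}
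\begin{proof}
This is the usual descent argument for normalized steps \cite{CM20}. With $e_t:=g_t-\nabla f(x_t)$,
\[
\big\langle\nabla f(x_t),g_t/\|g_t\|\big\rangle\ge\|g_t\|-\|e_t\|\ge\|\nabla f(x_t)\|-2\|e_t\| .
\]
Smoothness gives $f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|e_t\|+L\eta^2/2$. Summing over $t$,
\[
\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le\frac{\Delta_f}{\eta T}+\frac{L\eta}2+\frac2T\sum_{t<T}\|e_t\|\le\frac\epsilon4+\frac2T\sum_{t<T}\|e_t\| .
\]
Given the past, $\|e_t\|\le\epsilon/32$ holds with probability at least $1-\delta/T$ by Theorem~\ref{thm:main}, and in expectation by Lemma~\ref{lem:moment}. A union bound gives the first claim, and taking expectations gives the second. The cost is $T\cdot\tilde\OM(\sqrt d\,(\sigma/\epsilon)^\alpha)$, and $2+\alpha=\frac{5p-4}{2(p-1)}$.
\end{proof}

\section{Proof in Section~\ref{sec:convex}}
\subsection{Proof of Theorem~\ref{thm:convex}}
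\begin{proof}
We argue as in \cite{Liu25,Luo26}. Let $e_t:=g_t-\nabla f(x_t)$ and $h_t:=\|x_{t+1}-x_t\|\le D$. The projection inequality $\langle x_t-\eta g_t-x_{t+1},x^*-x_{t+1}\rangle\le0$ yields
\[
\langle g_t,x_t-x^*\rangle\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2}{2\eta}
+\Big(Gh_t-\frac{h_t^2}{4\eta}\Big)+\Big(\|e_t\|h_t-\frac{h_t^2}{4\eta}\Big).
\]
The first bracket is at most $\eta G^2$. The second is at most $\min\{\eta\|e_t\|^2,D\|e_t\|\}\le\eta^{p-1}D^{2-p}\|e_t\|^p$. Given the past, $e_t$ has mean zero and $L^p$ norm at most $\tilde\epsilon$. Taking expectations, summing, and using convexity,
\[
\E f(\hat x)-f(x^*)\le\frac{D^2}{2\eta T}+\eta G^2+\eta^{p-1}D^{2-p}\tilde\epsilon^{\,p}\le\frac\epsilon2+\frac\epsilon3+\frac\epsilon6=\epsilon .
\]
By Theorem~\ref{thm:unbiased}, the expected cost is $T\cdot\tilde\OM(1+\sqrt d\,(\sigma/\tilde\epsilon)^\alpha)$. This is the stated bound, because $\tilde\epsilon^{-\alpha}=\OM(G^{-1}(D/\epsilon)^{\alpha-1})$ and $\alpha+1=\frac{3p-2}{2(p-1)}$.
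\end{proof}

\end{document}
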